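# On the optimal feedforward torque control problem of saturated synchronous machines: Ladder circuits, global optimality and a sharp saturation exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal feedforward torque control problem is solved globally for saturated synchronous machines that are modeled by magnetic ladder circuits. Such a circuit has a rotor with one concave magnetization curve per axis, and any number of saturating isotropic stator parts and constant leakage inductances. Without magnets, only the curve of the low-permeance rotor axis is restricted further: its saturation exponent must be less than $7+4\sqrt3\approx 13.93$. Then, on the usual operating branch and for all resistances, speeds and limits, each feasible torque has exactly one current that locally minimizes the copper losses. This current depends continuously on torque, speed and voltage limit, and a single bisection finds it. The constant is sharp: for every larger exponent there is a machine with non-global local optima and a discontinuous Maximum Torque per Voltage reference. Machines with magnets are covered if the rotor saliency never reverses and the low-permeance axis is linear when it carries a magnet. For them the global optimum on the branch is always unique, and the other statements hold above explicit flux and torque thresholds that vanish with the stator resistance.

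## Notation

$\|\cdot\|$: Euclidean norm. $\boldsymbol I_2$: identity matrix. $\boldsymbol J:=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$. $\operatorname{adj}$: adjugate of a matrix. A prime denotes the derivative of a scalar curve with respect to its argument. Subscripts $t$ and $\rho$ denote derivatives along a curve of constant torque. A $C^2$ function $f$ on an interval is called *unimodal* if its second derivative is positive at each critical point. It then has at most one critical point, and $f(t)<\max\{f(t_1),f(t_2)\}$ for $t_1<t<t_2$.

## I. Introduction

An electrical drive should deliver the demanded torque with the least losses that its current and voltage limits permit. The reference currents are computed by the strategies *Maximum Torque per Current (MTPC)*, *Field Weakening (FW)*, *Maximum Current (MC)*, *Maximum Torque per Voltage (MTPV)* and *Maximum Torque per Flux (MTPF)*. For constant inductances these strategies are well understood [1]–[5]. In particular, Eldeeb, Hackl, Horlbeck and Kullick [1] reduced all of them to quartic equations, with stator resistance and cross-coupling included. They left nonlinear flux linkages open [1, Remark II.2].

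Saturation has since been handled by (a) linearizing the flux map and re-using the analytical solutions [2], [6], (b) look-up tables [7], (c) online tracking of the first-order optimality conditions [8], and (d) piecewise-affine models, for which optimality is certified on each piece by enumeration or by a semidefinite program [9]. A structural question remains: does a saturated machine still have *one* MTPC point, *one* MTPF point and a single field-weakening path between them? If not, a local method can stop at the wrong current, and the optimal reference can jump. To my knowledge, this question has not been answered for any class of cross-saturated machines with general magnetization curves.

The main contributions of this paper are:

(i) A *global solution* for ladder circuits that satisfy Assumption II.2 (Theorem IV.1). On the operating branch, the MTPC point, the MTPF point and the constrained optimum are unique. Every local optimum is global, except possibly at small flux in machines that have both magnets and resistance.

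(ii) A *sharp threshold* (Theorem IV.2). The stator curves may have arbitrarily sharp knees. For the low-permeance rotor axis, the critical exponent is $7+4\sqrt3$.

(iii) A result for *arbitrary rotors* (Theorem IV.3). A pointwise second-order condition, which does not involve the resistance, is inherited under any stator saturation of the form considered here. Together with a mild sign condition, it yields the conclusions in (i).

(iv) A *single sign test* that locates the optimum by bisection, without selecting a strategy first. With magnets and resistance, it requires the torque to exceed an explicit threshold.

Section II states the model and the problem. Section III rewrites the problem in terms of three quadratic invariants. Section IV presents the results, and Appendices A–F contain the proofs. Throughout, operation is in steady state and spatial harmonics are neglected.

## II. Problem formulation

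### A. Model of saturated synchronous machines

As in energy-based modeling [10], a *machine* is a $C^1$ map from the flux linkage $\boldsymbol\psi\in\mathbb R^2$ to the current $\boldsymbol i\in\mathbb R^2$ in the rotor frame. Its Jacobian $\boldsymbol\Gamma$, the inverse differential inductance, is symmetric and uniformly positive definite. Such a map is a diffeomorphism of the plane. The machine is *magnet-free* if $\boldsymbol i(\boldsymbol 0)=\boldsymbol 0$. With $n_{\rm p}$ pole pairs, its torque is $\frac32n_{\rm p}m$, where
$$m:=\boldsymbol i^\top\boldsymbol J\boldsymbol\psi .\tag{1}$$
For brevity, $m$ itself is called the torque.

A *saturation curve* is an odd, non-decreasing $C^1$ function that is convex and $C^2$ on $(0,\infty)$. It gives a current as a function of a flux, so its convexity expresses a concave magnetization curve.

**Definition II.1** (Ladder circuit)**.** *A ladder circuit starts from a rotor with flux $\boldsymbol\psi=(x,y)^\top$ and current*
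$$\boldsymbol i=\big(g(x)-i_1,\;h(y)+i_2\big)^\top ,\tag{2}$$
*where $g,h$ are saturation curves and the constants $i_1,i_2\ge0$ represent magnets. Finitely many of the following stator elements are then applied, in any order:*
$$\begin{aligned}
&\textit{iron:}&&(\boldsymbol\psi,\boldsymbol i)\mapsto\Big(\boldsymbol\psi,\ \boldsymbol i+H(\|\boldsymbol\psi\|)\tfrac{\boldsymbol\psi}{\|\boldsymbol\psi\|}\Big),&&H\textit{ any saturation curve},\\
&\textit{leakage:}&&(\boldsymbol\psi,\boldsymbol i)\mapsto(\boldsymbol\psi+\lambda\boldsymbol i,\ \boldsymbol i),&&\lambda\ge0 .
\end{aligned}\tag{3}$$
*Each element has its own $H$ or $\lambda$. The last pair $(\boldsymbol\psi,\boldsymbol i)$ is the one seen at the terminals.*

Iron elements model teeth and yoke. They cause cross-saturation, since they add $(H'-H/\rho)\psi_d\psi_q/\rho^2$, with $\rho=\|\boldsymbol\psi\|$, to the off-diagonal entries of $\boldsymbol\Gamma$.

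**Assumption II.2.** *The rotor satisfies the following conditions.*

*(A1) $0<g'(0)<h'(0)$, i.e. the first axis is the high-permeance axis.*

*(A2) If $(i_1,i_2)\ne(0,0)$, then $g'(x)\le h'(0)$ for all $x$. If $i_2>0$, then $h$ is linear.*

*(A3) For some $n<n^\star:=7+4\sqrt3$,*
$$y\,h''(y)\le n\,\big(h'(y)-h(y)/y\big)\qquad\text{for all }y>0 .\tag{4}$$

The least $n\ge0$ for which (4) holds is the *saturation exponent* of $h$. For a finite sum $h(y)=\gamma y+\sum_k\delta_k|y|^{n_k-1}y$ with $\delta_k>0$ and $n_k>1$, it equals $\max_kn_k$. Power laws of this kind are the usual model of self-saturation [11], and all degrees up to $13$ are admitted.

**Remark II.3** (Machine types)**.** Reluctance machines have $i_1=i_2=0$. Interior-magnet and magnet-assisted reluctance machines have $i_2>0=i_1$, after a rotation of the frame if necessary. Machines with a magnet on the high-permeance axis have $i_1>0=i_2$. Any anisotropic affine machine of [1], written in the principal axes of its inductance matrix, has the form (2) for at least one torque direction. Rotors with cross-saturation of their own, such as the full model of [11], are addressed only by Theorem IV.3.

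### B. Operation constraints

Let $R_{\rm s}\ge0$ be the stator resistance and $\omega\in\mathbb R$ the electrical speed, not both zero. With limits $\hat\imath,\hat u>0$, a point is *feasible* if
$$\|\boldsymbol i\|\le\hat\imath\qquad\text{and}\qquad\|\boldsymbol u\|\le\hat u,\qquad\text{where }\boldsymbol u:=R_{\rm s}\boldsymbol i+\omega\boldsymbol J\boldsymbol\psi .\tag{5}$$
It is *strictly feasible* if both inequalities are strict.

Let $L_{\min}>0$ be a lower bound for the eigenvalues of $\boldsymbol\Gamma^{-1}$ on $\{\|\boldsymbol i\|\le\hat\imath\}$. Define the flux threshold
$$\rho_0:=\begin{cases}0,&\text{if the machine is magnet-free or }R_{\rm s}\omega=0,\\[1mm]
\dfrac{R_{\rm s}\hat\imath}{|\omega|}\Big(1+\dfrac{R_{\rm s}}{|\omega|L_{\min}}\Big),&\text{otherwise.}\end{cases}\tag{6}$$
For example, the per-unit values $R_{\rm s}=0.02$, $\hat\imath=2$, $\omega=2$ and $L_{\min}=0.1$ give $\rho_0=0.022$.

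### C. Problem formulation

Points of a ladder circuit are labeled by their rotor flux $(x,y)$. The *operating region* $\mathbb D$ consists of the points with positive torque and $x>0$, and also $y>0$ if $i_2=0$. The *operating branch* $\mathbb T(m)$ is the set of points of $\mathbb D$ with torque $m$. For a reference torque $m>0$, the problem is
$$\boxed{\ \min_{\mathbb T(m)}\ \|\boldsymbol i\|^2\quad\text{subject to (5)}.\ }\tag{7}$$
If the reference is too large, the torque is to be maximized over the feasible part of $\mathbb D$. For $i_1i_2=0$, negative torques are obtained by reflecting one axis and reversing the sign of $\omega$.

## III. Mathematical preliminaries: Invariants and torque branches

This section applies to every machine.

### A. Quadrics in flux and current

Under saturation, the constraints are no longer quadrics in the current. They remain quadrics in the pair $(\boldsymbol\psi,\boldsymbol i)$. Define
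$$X:=\|\boldsymbol\psi\|^2,\qquad Q:=\boldsymbol i^\top\boldsymbol\psi,\qquad Y:=\|\boldsymbol i\|^2,\qquad E_\kappa:=\|\boldsymbol i+\kappa\boldsymbol\psi\|^2 .$$
Then
$$\|\boldsymbol u\|^2=V+2R_{\rm s}\omega m,\qquad V:=\omega^2X+R_{\rm s}^2Y.\tag{8}$$

A *passive quadric* is a non-zero form $F=aX+2bQ+cY$ with $a,b,c\ge0$ and $b^2\le ac$. Up to a positive factor, it equals $X$ or $E_\kappa+aX$ with some $\kappa,a\ge0$. It is *inductive* if $b^2=ac$, that is, if $F=\|\alpha\boldsymbol\psi+\beta\boldsymbol i\|^2$ with $\alpha,\beta\ge0$.

### B. Torque branches

A *torque branch* is a $C^2$ curve $t\mapsto\boldsymbol\psi(t)$ on an open interval, along which $m$ is a positive constant and $\nabla m\neq\boldsymbol 0$, and near which the machine is $C^2$. It is oriented so that $\boldsymbol\psi_t$ is a positive multiple of $-\boldsymbol J\nabla m$. Larger torques thus lie to its left.

Wherever $X_t\ne0$, the flux amplitude $\rho:=\sqrt X$ is a local parameter. Let $p:=Q/\rho$ be the current component parallel to the flux, as in flux-oriented control [12]. Then $E_\kappa=(p+\kappa\rho)^2+m^2/\rho^2$, and
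$$\varphi(\kappa):=\tfrac12(E_\kappa)_\rho=(p+\kappa\rho)(p_\rho+\kappa)-\frac{m^2}{\rho^3}.\tag{9}$$
This quadratic has two real roots $\kappa_-<\kappa_+$, and both factors in (9) are positive at $\kappa_+$.

**Lemma III.1.** *Let $\gamma_{\min}\le\gamma_{\max}$ be the eigenvalues of $\boldsymbol\Gamma$ at a point of a torque branch. At this point:*

*(a) $Y_t<X_t\det\boldsymbol\Gamma$.*

*(b) $(E_\kappa)_t=0$ for some $\kappa\in[-\gamma_{\max},-\gamma_{\min}]$. In particular, $\kappa_-<0$ if $X_t\neq0$.*

*(c) If $X_t\le0$, then $(E_\kappa)_t<0$ for all $\kappa\ge0$.*

**Definition III.2** (Regular branch)**.** *A torque branch is* regular *if:*

*(R1) $X_t<0$ at some point, and $Y_t>0$ at some point.*

*(R2) Every inductive quadric is unimodal along it.*

For the torque limit, one more property will be used:

*(R3) If $F$ is a passive quadric and $\nabla F=\nu\nabla m$ at a point of the branch, then $\nu>0$.*

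Condition (R2) is pointwise. By Lemma III.1, a critical point of $E_\kappa$ with $\kappa\ge0$ has $X_t>0$ and $\kappa=\kappa_+$. Put
$$s:=p+\kappa_+\rho>0,\qquad\Lambda(s):=\frac{m^4}{\rho^6s^3}+\frac{3m^2}{\rho^4s}.$$
Differentiating (9) gives $\frac12(E_\kappa)_{\rho\rho}=s\,\big(p_{\rho\rho}+\Lambda(s)\big)$ at such a point. Hence (R2) is equivalent to
$$\boxed{\ X_{tt}>0\ \text{ where }X_t=0,\qquad p_{\rho\rho}+\Lambda(s)>0\ \text{ where }X_t>0\text{ and }\kappa_+\ge0 .\ }\tag{10}$$

**Remark III.3** (Geometric meaning)**.** The complex apparent inductance $\zeta=(Q+\jmath m)/Y$ lies in the upper half-plane. For $b^2<ac$, one has $F=2m\sqrt{ac-b^2}\,\cosh d(\zeta,\zeta_0)$, where $d$ is the hyperbolic distance and $\zeta_0=(-b+\jmath\sqrt{ac-b^2})/a$. Each strategy therefore seeks a nearest point on a curve in the hyperbolic plane, and inductive quadrics correspond to centers on the boundary. This geometry is classical for impedances [13]. It motivates (R2) but is not needed in the proofs.

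## IV. Operation strategies

### A. Global solution for ladder circuits

**Theorem IV.1.** *Consider a ladder circuit that satisfies Assumption II.2. For every $m>0$, $\mathbb T(m)$ is a regular torque branch with parameter $t=x$, and the following hold.*

*(i) (MTPF and MTPC) $X$ and $Y$ each have exactly one critical point on $\mathbb T(m)$, denoted by $t_{\rm F}$ and $t_{\rm C}$. These are their minimizers, and $t_{\rm F}<t_{\rm C}$.*

*(ii) (FW) If (7) is feasible, it has exactly one solution $t^\star$, namely the largest feasible point of $[t_{\rm F},t_{\rm C}]$.*

*(iii) Every local solution of (7) with $\|\boldsymbol\psi\|>\rho_0$ equals $t^\star$.*

*(iv) Let (7) be feasible and $m>\rho_0\hat\imath$. Then the feasible points of the branch form an interval, and for $t\neq t^\star$*
$$\boxed{\ t<t^\star\iff Y_t<0\ \text{ and }\ \big(\,Y>\hat\imath^2\ \text{ or }\ \|\boldsymbol u\|\le\hat u\ \text{ or }\ V_t<0\,\big).\ }\tag{11}$$

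*(v) As a function on the set of feasible triples $(m,\omega,\hat u)$, the optimal current is continuous at every triple with $m>\rho_0\hat\imath$.*

*(vi) (MC and MTPV) Let $R_{\rm s}\omega\ge0$, and let some point of $\mathbb D$ be feasible. Then the feasible torques in $\mathbb D$ form an interval $(0,m_{\max}]$. If $m_{\max}>\rho_0\hat\imath$, it is attained at exactly one point. The torque has no other local maximum with value above $\rho_0\hat\imath$ on the feasible part of $\mathbb D$.*

*(vii) Suppose that $g'(x)\le h'(0)$ for all $x$. Then, for every point of $\mathbb R^2$ with torque $m>0$, some point of $\mathbb T(m)$ has no larger current and no larger voltage. The optima in (ii) and (vi) are thus optimal in the whole plane.*

For magnet-free machines, and for $R_{\rm s}=0$, one has $\rho_0=0$, so the thresholds in (iii)–(vi) disappear. Otherwise, no claim is made about local solutions below the threshold, but (ii) still identifies the global one.

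### B. Sharpness of the saturation exponent

**Theorem IV.2.** *Let $n>7+4\sqrt3$, $\gamma_2>\gamma_1>0$ and $\delta>0$. Consider the magnet-free machine without stator elements given by*
$$g(x)=\gamma_1x,\qquad h(y)=\gamma_2y+\delta|y|^{n-1}y,\qquad R_{\rm s}=0 .$$

*(i) For suitable $m$, $\omega$, $\hat u$ and $\hat\imath$, problem (7) has a local solution that is not global.*

*(ii) For sufficiently large $\hat\imath$, the feasible point of maximal torque in $\mathbb D$ cannot be chosen continuously in $\hat u/|\omega|$.*

Hence $n^\star$ cannot be replaced by a larger number in (A3). The borderline value $n=n^\star$ is not treated.

### C. Arbitrary rotors

**Theorem IV.3.** *Consider a torque branch of an arbitrary machine, and problem (7) posed on this branch.*

*(i) If the branch is regular, then statements (i)–(iv) of Theorem IV.1 hold.*

*(ii) Each of (R1), (R2) and (R3) is preserved by every stator element (3).*

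*(iii) Suppose that an inductive quadric has a critical point with negative second derivative on the branch. Then, after a suitable leakage element is added, (7) has a non-global local solution for $R_{\rm s}=0$ and suitable limits.*

Thus (10) is the right condition, up to the case of equality. It has to be checked only for the rotor, and then holds for every stator of the form (3). It can also be checked directly on any smooth fitted flux map.

### D. Computation of the optimal reference currents

Under the hypotheses of Theorem IV.1(iv), bisection on (11) halves a bracket for $t^\star$ at each step. A step needs the value of $y$ on the branch and one pass through the ladder, with first derivatives only. The value of $y$ is explicit for linear $h$, and otherwise is the positive root of a scalar convex equation.

For $R_{\rm s}=0$, Theorem IV.1(ii) says that the optimal flux amplitude is the smaller of the MTPC flux and $\hat u/|\omega|$. This rule, which is used in [7], [8], is therefore optimal on the operating branch for the present class.

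**Remark IV.4** (Repeated linearization can fail)**.** One might instead linearize the flux map at the last iterate, solve the affine problem exactly as in [1], and repeat without damping. Consider $\psi_d=Li_d+\tanh i_d$ and $\psi_q=Li_q$ with $L>0$, which satisfies Assumption II.2. Linearization at $i_d=\theta$ gives the MTPC equation
$$i_d\,\big[\tanh\theta+(i_d-\theta)\operatorname{sech}^2\theta\big]^3=m^2\operatorname{sech}^2\theta .$$
At a fixed point, the iteration has the derivative $-2\tanh\theta\big/\big(1/\theta+6/\sinh2\theta\big)$. For the torque whose optimum is $\theta=2$, this is about $-2.68$. The unique optimum is then repelling.

**Remark IV.5** (Iron losses)**.** Suppose that a resistance $R_{\rm fe}$ adds the term $\omega\boldsymbol J\boldsymbol\psi/R_{\rm fe}$ to the terminal current. At fixed torque, the total losses, the squared current and the squared voltage all have the form $aX+cY+\text{const}$ with $a,c\ge0$. On a regular branch of a magnet-free machine, they are unimodal by Lemma C.1. So every local minimizer of the total losses is again the unique global one.

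## Appendix

### A. Proof of Lemma III.1

For symmetric $\boldsymbol\Gamma$, one has $\boldsymbol\Gamma\boldsymbol J=\boldsymbol J\operatorname{adj}\boldsymbol\Gamma$. The torque gradient, known as the auxiliary current (cf. [8, Eq. (10)]), is therefore
$$\nabla m=\boldsymbol\Gamma\boldsymbol J\boldsymbol\psi-\boldsymbol J\boldsymbol i=\boldsymbol J\boldsymbol\xi,\qquad\boldsymbol\xi:=(\operatorname{adj}\boldsymbol\Gamma)\boldsymbol\psi-\boldsymbol i .$$
After rescaling $t$, one may take $\boldsymbol\psi_t=\boldsymbol\xi\neq\boldsymbol 0$ at the point considered.

(a) One has $0<\boldsymbol\xi^\top\boldsymbol\Gamma\boldsymbol\xi=(\det\boldsymbol\Gamma)\,\boldsymbol\psi^\top\boldsymbol\xi-\boldsymbol i^\top\boldsymbol\Gamma\boldsymbol\xi=\frac12(X_t\det\boldsymbol\Gamma-Y_t)$.

(b) Put $\boldsymbol G=\boldsymbol\Gamma+\kappa\boldsymbol I_2$ and $\boldsymbol j=\boldsymbol i+\kappa\boldsymbol\psi$. Then $\boldsymbol\xi=(\operatorname{adj}\boldsymbol G)\boldsymbol\psi-\boldsymbol j$, and
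$$\tfrac12(E_\kappa)_t=\boldsymbol j^\top\boldsymbol G\boldsymbol\xi=(\det\boldsymbol G)\,\boldsymbol j^\top\boldsymbol\psi-\boldsymbol j^\top\boldsymbol G\boldsymbol j .$$
This is non-positive at $\kappa=-\gamma_{\min}$ and non-negative at $\kappa=-\gamma_{\max}$.

(c) If $X_t\le0$, then $(E_\kappa)_t=Y_t+2\kappa Q_t+\kappa^2X_t$ is concave in $\kappa$. It vanishes at a negative $\kappa$ by (b) and is negative at $\kappa=0$ by (a). Hence it is negative for all $\kappa\ge0$. ∎

### B. Stator elements: Proof of Theorem IV.3(ii)

Neither element changes the torque. An iron element adds to $\boldsymbol\Gamma$ a symmetric matrix with the non-negative eigenvalues $H'$ and $H/\rho$. A leakage element changes the flux by an orientation-preserving diffeomorphism and replaces $\boldsymbol\Gamma$ by $\boldsymbol\Gamma(\boldsymbol I_2+\lambda\boldsymbol\Gamma)^{-1}$. So both map machines to machines and oriented branches to oriented branches. A tilde marks quantities after the element.

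*1) Leakage.* Let $\lambda>0$. Then
$$a\tilde X+2b\tilde Q+c\tilde Y=aX+2(a\lambda+b)Q+(a\lambda^2+2b\lambda+c)Y,$$
and the value of $ac-b^2$ is unchanged. Passive and inductive quadrics of the new machine are thus passive and inductive quadrics of the old one. This gives (R2) and (R3). Further, $\tilde Y=Y$ and $\tilde X=\lambda^2E_{1/\lambda}$. By Lemma III.1(c), $X_t<0$ implies $\tilde X_t<0$, which gives (R1).

*2) Iron.* Here $\tilde X=X$ and $\tilde p=p+H(\rho)$. At a point with $X_t\ne0$, evaluate (9) at $\kappa=\tilde\kappa_++H/\rho$. The first factor equals $\tilde s>0$. The second is at most $\tilde p_\rho+\tilde\kappa_+$, because $H/\rho\le H'$. Hence $\varphi(\kappa)\le\tilde\varphi(\tilde\kappa_+)=0$, and so
$$\tilde\kappa_++H/\rho\le\kappa_+,\qquad 0<\tilde s\le s .\tag{12}$$

(R1): Where $Y_t>0$, Lemma III.1 gives $X_t>0$ and $\kappa_-<0$. Since $\varphi(0)>0$, also $\kappa_+<0$. By (12), $\tilde\kappa_+<0$, and hence $\tilde Y_t>0$.

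(R2): The first condition in (10) is unchanged. If $\tilde\kappa_+\ge0$, then $\kappa_+\ge0$ by (12). Since $H''\ge0$ and $\Lambda$ is decreasing,
$$\tilde p_{\rho\rho}+\Lambda(\tilde s)\ge p_{\rho\rho}+\Lambda(s)>0 .$$

(R3): The quadric $X$ is unchanged. Let $\tilde F=\tilde E_\kappa+aX$, with $\kappa,a\ge0$, be critical at a point of the branch. Then $X_t>0$ by Lemma III.1(c), and $\tilde\varphi(\kappa)=-a\rho\le0$, so $\kappa\le\tilde\kappa_+$. By (12), the number $\kappa_1:=\kappa+H/\rho$ lies in $[0,\kappa_+]$. Hence $a_1:=-\varphi(\kappa_1)/\rho\ge0$, and $F:=E_{\kappa_1}+a_1X$ is a passive quadric of the old machine that is critical at the same point.

On the circle $\|\boldsymbol\psi\|=\rho$, the difference $\tilde F-F$ is constant. The derivative of $m$ along this circle is non-zero, because $X_t\ne0$. So $\tilde F$ and $F$ have the same multiplier $\nu$, which is positive. ∎

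### C. Regular branches: Proof of Theorem IV.3(i) and (iii)

**Lemma C.1.** *Let $a>0$, and consider a critical point of $Y+aX$ on a regular branch. If $Q\ge0$ there, the second derivative is positive. If $Q<0$ and $Y\le\hat\imath^2$, then $a\rho^2\le\hat\imath^2+\hat\imath\rho/L_{\min}$.*

*Proof.* By Lemma III.1(c), $X_t>0$. Criticality means $\varphi(0)=-a\rho$. Hence $\kappa_-\kappa_+=-a$ and $\kappa_+>0$.

Put $\sigma:=p_\rho+\kappa_+$, so that $s\sigma=m^2/\rho^3$. The equation $a\rho+pp_\rho=s\sigma$ gives $a=\kappa_+(s/\rho+\sigma-\kappa_+)$. Also $s\Lambda(s)=\sigma^2+3s\sigma/\rho$ and $p=s-\kappa_+\rho$. Substitution yields
$$\tfrac12(Y+aX)_{\rho\rho}=a+p_\rho^2+pp_{\rho\rho}+\frac{3m^2}{\rho^4}
=p\,\big(p_{\rho\rho}+\Lambda(s)\big)+\frac{\kappa_+\rho}{s}\Big(\sigma+\frac s\rho\Big)^2 .$$
By (10), this is positive for $p\ge0$.

Now let $p<0$. Evaluating $\varphi(\kappa)=\rho(\kappa-\kappa_-)(\kappa-\kappa_+)$ at $\kappa=-p/\rho$ and comparing with (9) gives
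$$a\rho^2=Y+(\kappa_-+\kappa_+)p\rho\le Y+|\kappa_-|\,|p|\,\rho .$$
Here $|p|\le\hat\imath$. Since $\kappa_+>0$, Lemma III.1(b) gives $|\kappa_-|\le1/L_{\min}$. ∎

The lemma has the following consequence.

$$\text{Every critical point of }V\text{ with }Y\le\hat\imath^2\text{ and }\rho>\rho_0\text{ has }V_{tt}>0 .\tag{13}$$

For $R_{\rm s}\omega=0$, this is (R2). Otherwise take $a=\omega^2/R_{\rm s}^2$. A magnet-free machine has $Q>0$, because $\boldsymbol\Gamma$ is positive definite. With magnets, the inequality in Lemma C.1 forces $\rho\le\rho_0$ whenever $Q<0$.

*1) Statement (i) of Theorem IV.1.* By (R2), $X$ and $Y$ are unimodal. By (R1) and Lemma III.1(a), both derivatives are negative at one point and positive at another. So $t_{\rm F}$ and $t_{\rm C}$ exist and are unique. Lemma III.1(a) gives $Y_t(t_{\rm F})<0$, and hence $t_{\rm F}<t_{\rm C}$.

*2) Statement (ii).* Moving towards $[t_{\rm F},t_{\rm C}]$ from outside strictly decreases $X$ and $Y$. By (8), it preserves feasibility. So this interval contains a feasible point and all local solutions. Its feasible subset is compact, and $Y$ is strictly decreasing on it.

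*3) Statement (iii).* Suppose that $t_1\in[t_{\rm F},t^\star)$ is a local solution with $\rho>\rho_0$. On $[t_1,t^\star]$, $\rho$ increases and $Y$ decreases. By (13), $V$ is unimodal there, so the whole interval is feasible. This contradicts the local optimality of $t_1$.

*4) Statement (iv).* The set $\{Y\le\hat\imath^2\}$ is an interval, and on it $\rho\ge m/\hat\imath>\rho_0$. By (13), $V$ is unimodal on it, so the feasible set is an interval.

If $t<t^\star$, then $Y_t<0$. If moreover $Y\le\hat\imath^2$ and $\|\boldsymbol u\|>\hat u$, then $V(t)>V(t^\star)$, which forces $V_t<0$. If $t^\star<t<t_{\rm C}$, then $Y<\hat\imath^2$ and $t$ is infeasible. Hence $\|\boldsymbol u\|>\hat u$ and $V(t)>V(t^\star)$, which forces $V_t>0$. If $t\ge t_{\rm C}$, then $Y_t\ge0$. This proves (11).

*5) Theorem IV.3(iii).* A non-degenerate local maximum of $\|\alpha\boldsymbol\psi+\beta\boldsymbol i\|^2$ persists under small changes of $\alpha$, so assume $\alpha>0$. After the leakage $\lambda=\beta/\alpha$ is added, $X$ has a non-degenerate local maximum $t_0$. By Lemma III.1(a), $Y_t(t_0)<0$.

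Take $R_{\rm s}=0$, $\hat\imath$ large, and $\hat u^2/\omega^2$ slightly below $X(t_0)$. Near $t_0$, the infeasible points form a short interval $(t_-,t_+)$. Then $t_-$ is a local solution, while $t_+$ is feasible and has a smaller current. ∎

### D. The rotor satisfies (R1)–(R3)

In this appendix there are no stator elements, and subscripts $x,y$ denote partial derivatives. With $\Delta:=h'(y)-g'(x)$,
$$m=x(h+i_2)-y(g-i_1),\qquad m_x=h+i_2-yg',\qquad m_y=xh'-g+i_1\ge x\Delta .\tag{14}$$
The inequality uses $g\le xg'$ for $x>0$. For $y>0$, put $D:=h/y-g'$ and $e:=h'-h/y\ge0$, so that $\Delta=D+e$.

*1) The branch and (R1).* Let $i_2=0$. For fixed $x>0$, the torque is convex in $y\ge0$ and vanishes at $y=0$. It takes each positive value exactly once if $(g(x)-i_1)/x<\sup_yh(y)/y$, and never otherwise. By (A1) and (A2), this condition holds exactly on an interval $(0,x_{\max})$, with $x_{\max}=\infty$ if $i_1>0$. On the branch, $m_y\ge m/y>0$.

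Let $i_2>0$. Then $m=yA+i_2x$ with $A:=xh'-g+i_1=m_y$. By (A1) and (A2), $A>0$ and $\Delta\ge0$ for all $x>0$. On the branch, $y>-i_2x/A$, so (14) gives
$$m_x=i_2+y\Delta\ge i_2(1-x\Delta/A)\ge0 .\tag{15}$$

In both cases, $\mathbb T(m)$ is a correctly oriented $C^2$ graph over an interval $(0,x_{\max})$. At its right end $(x,y)$ leaves every bounded set, so $Y\to\infty$. If $i_1=0$, then $y\to\infty$ and $X\to\infty$ as $x\to0$. If $i_1>0$, the branch tends to $(0,m/i_1)$. At that point, (A1) gives $m_x>0$, and therefore
$$X_t=2x-2y\,m_x/m_y<0 .\tag{16}$$
This proves (R1).

*2) (R3).* Let $\nabla F=\nu\nabla m$. If $i_2=0$, then $F_y>0$ and $m_y>0$, so $\nu>0$.

Let $i_2>0$. For $F=X$, the claim follows from $2x=\nu m_x$ and (15). For $F=E_\kappa+aX$, write $\boldsymbol i+\kappa\boldsymbol\psi=(w_1,w_2)^\top$ and $k_1:=g'+\kappa\le k_2:=h'+\kappa$. If $\nu\le0$, then
$$ax+k_1w_1\le0\qquad\text{and}\qquad ay+k_2w_2\le0 .$$
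These inequalities force $w_1\le0$ and $y\le0$. Hence
$$k_2m=k_2(xw_2-yw_1)\le|y|\,(ax+k_1w_1)\le0,$$
which is a contradiction.

*3) (R2).* Write $\alpha\boldsymbol\psi+\beta\boldsymbol i=(w_1,w_2)^\top$, and put
$$k_1:=\alpha+\beta g'>0,\qquad k_2:=\alpha+\beta h'>0,\qquad\bar w_1:=w_1/k_1,\qquad\bar w_2:=w_2/k_2 .$$
At a critical point of $\frac12(w_1^2+w_2^2)$ on the branch,
$$k_1w_1=\nu m_x,\qquad k_2w_2=\nu m_y,\tag{17}$$
with $\nu>0$ by step 2. So $w_2>0$, and $w_1$ has the sign of $m_x$.

This sign is non-negative. For $i_2>0$, use (15). For $i_2=0<i_1$, one has $m_x=yD\ge0$ by (A2). For $i_1=i_2=0$, one has $w_1>0$, and hence $D=m_x/y>0$. In all cases, $\Delta\ge0$.

The definitions give $\beta m=xw_2-yw_1$, $\beta m_x=w_2-yk_1$ and $\beta m_y=xk_2-w_1$. Together with (17), they imply
$$\begin{gathered}\beta w_1+\nu y=\nu w_2/k_1,\qquad\beta w_2-\nu x=-\nu w_1/k_2,\\
(w_1^2+w_2^2)/\nu=\bar w_1m_x+\bar w_2m_y=m+\bar w_1\bar w_2\Delta .\end{gathered}\tag{18}$$
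For $\beta=0$, the last equality follows directly from (14), since then $(\bar w_1,\bar w_2)=(x,y)$.

The Hessian of the Lagrangian, evaluated on the tangent vector $(m_y,-m_x)$, is
$$S=\big(k_1^2+(\beta w_1+\nu y)g''\big)m_y^2+\big(k_2^2+(\beta w_2-\nu x)h''\big)m_x^2+2\nu\Delta m_xm_y .$$
It has the sign of the second derivative along the branch. By (17) and (18),
$$\frac{\nu S}{k_1^2k_2^2}=m+3\bar w_1\bar w_2\Delta+\Big(\frac{w_2}{k_1}\Big)^3g''-\Big(\frac{w_1}{k_2}\Big)^3h'' .\tag{19}$$
Only the last term can be negative. So $S>0$ if $h$ is linear or $w_1=0$.

It remains to treat $i_2=0$ and $w_1>0$. Then $\Delta\ge D>0$ and $k_1\le k_2$. Convexity of $g$ and $h$ gives $\bar w_1\le x$, $\bar w_2\le y$ and $m\ge xyD\ge\bar w_1\bar w_2D$. By (17) and (14),
$$\Big(\frac{w_1}{k_2}\Big)^3=\frac{m_x}{m_y}\,\bar w_1\bar w_2\cdot\bar w_1\frac{k_1}{k_2}\le\frac{yD}{x\Delta}\,\bar w_1\bar w_2\,x .$$
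The right-hand side of (19) is therefore at least
$$\bar w_1\bar w_2\,\frac D\Delta\Big(\Delta+\frac{3\Delta^2}{D}-yh''\Big)
=\bar w_1\bar w_2\,\frac D\Delta\Big(7e+4D+\frac{3e^2}{D}-yh''\Big).\tag{20}$$
If $e>0$, then $4D+3e^2/D\ge4\sqrt3\,e$, and by (4) the last bracket is at least $(n^\star-n)e>0$. If $e=0$, it equals $4D>0$. This proves (R2). ∎

### E. Proof of Theorem IV.1

By Appendices D and B, every $\mathbb T(m)$ satisfies (R1)–(R3) at the terminals. Appendix C then gives (i)–(iv).

*1) Compactness.* Let $\boldsymbol z_k$ solve problems (7) with a common $\hat\imath$ and torques $m_k\to m>0$. The currents are bounded, so a subsequence of the rotor fluxes converges to a point with torque $m$. This point lies in $\mathbb D$, unless $i_1>0$ and it equals $(0,m/i_1)$.

Near $(0,m/i_1)$, (16) holds at the rotor. By Appendix B, $X_t<0$ then also holds at the terminals. This contradicts (ii), so the limit lies in $\mathbb D$.

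*2) Statement (v).* Let feasible triples converge to a feasible triple with $m>\rho_0\hat\imath$ and solution $\boldsymbol z^\star$. Let $\bar{\boldsymbol z}$ be a limit point of their solutions $\boldsymbol z_k$. By step 1, it is a feasible point of $\mathbb T(m)$.

Suppose that $\bar{\boldsymbol z}\ne\boldsymbol z^\star$. By unimodality of $Y$ and $V$, a point $\boldsymbol z$ strictly between them is strictly feasible and has $Y(\boldsymbol z)<Y(\bar{\boldsymbol z})$. Since $\nabla m\ne\boldsymbol 0$, there are points with torque $m_k$ that converge to $\boldsymbol z$. Along the subsequence, they are eventually feasible and better than $\boldsymbol z_k$. This is a contradiction.

*3) Statement (vi).* By Gordan's theorem, finitely many vectors either have a common direction of negative scalar product, or a non-trivial non-negative combination of them vanishes. For $\nabla X$, $\nabla Y$ and $\nabla m$, the second alternative is excluded by (R3) and $\nabla m\neq\boldsymbol 0$. So at every point of $\mathbb D$, there is a direction in which $X$, $Y$ and $m$ all have negative derivative. By (8) and $R_{\rm s}\omega\ge0$, so does $\|\boldsymbol u\|^2$.

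The set of feasible torques therefore contains a left neighborhood of each of its elements. It is bounded, and it is closed in $(0,\infty)$ by step 1. Hence it equals $(0,m_{\max}]$.

Every $m\in(0,m_{\max})$ is attained at a strictly feasible point. To see this, take solutions $\boldsymbol z_k\to\bar{\boldsymbol z}\in\mathbb D$ whose torques decrease strictly to $m$. For large $k$, move from $\boldsymbol z_k$ in the descent direction found at $\bar{\boldsymbol z}$ until the torque equals $m$.

Now let $\boldsymbol z$ be feasible with torque $m\in(\rho_0\hat\imath,m_{\max})$. By unimodality, $\boldsymbol z$ is a limit of strictly feasible points of $\mathbb T(m)$. Near each of them, larger torques are feasible, so $\boldsymbol z$ is not a local maximum. Finally, two feasible points with torque $m_{\max}>\rho_0\hat\imath$ would enclose a strictly feasible one, which contradicts maximality.

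*4) Statement (vii).* By (8), it suffices to find a point of $\mathbb T(m)$ with no larger $X$ and $Y$. Since $g'\le h'(0)$, every point with $x>0$ and positive torque lies in $\mathbb D$. A point with $x=0$ and torque $m$ is the left end of the branch, and $t_{\rm F}$ has smaller $X$ and $Y$. It remains to treat a point $\boldsymbol z_2=(-x,y)$ with $x>0$.

Say that $\boldsymbol z_1$ *dominates* $\boldsymbol z_2$ if $Q(\boldsymbol z_2)\ge0$ and $F(\boldsymbol z_1)\le F(\boldsymbol z_2)$ for all inductive $F$. Leakage elements preserve this relation, by Appendix B and $\tilde Q=Q+\lambda Y$. For an iron element, $\rho_1\le\rho_2$ gives $\chi_1\le\chi_2$, where $\chi_j:=H(\rho_j)/\rho_j$. Hence
$$\|(\alpha+\beta\chi_1)\boldsymbol\psi_1+\beta\boldsymbol i_1\|\le\|(\alpha+\beta\chi_1)\boldsymbol\psi_2+\beta\boldsymbol i_2\|\le\|(\alpha+\beta\chi_2)\boldsymbol\psi_2+\beta\boldsymbol i_2\|,$$
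where the last step uses $Q(\boldsymbol z_2)\ge0$. Since $Q$ does not decrease, iron elements preserve the relation too.

So it suffices to show, at the rotor, that $\boldsymbol z_1=(x,y_1)\in\mathbb T(m)$ dominates $\boldsymbol z_2$. Put $w:=\alpha x+\beta g(x)$. The first components of $\alpha\boldsymbol\psi+\beta\boldsymbol i$ at $\boldsymbol z_1$ and $\boldsymbol z_2$ have the moduli $|w-\beta i_1|\le w+\beta i_1$. The first axis contributes $x(g+i_1)>0$ to $Q(\boldsymbol z_2)$. For the second axis, there are two cases.

If $i_2=0$, put $A_0:=xh(y)/y-g(x)>0$. Then $m=y(i_1-A_0)$. The torque at $(x,|y|)$ is $|y|(i_1+A_0)\ge m$, so $0<y_1\le|y|$. Also $yh(y)\ge0$.

If $i_2>0$, put $A_0:=xh'-g(x)>0$. Then $y=(m+i_2x)/(i_1-A_0)$ and $y_1=(m-i_2x)/(i_1+A_0)$. With $N:=(\alpha+\beta h')m+\beta i_1i_2>0$, the second components at $\boldsymbol z_1$ and $\boldsymbol z_2$ are
$$\frac{N-i_2w}{i_1+A_0}\qquad\text{and}\qquad\frac{N+i_2w}{i_1-A_0}.$$
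The first has the smaller modulus. The sign of the second does not depend on $(\alpha,\beta)$, so the second axis contributes positively to $Q(\boldsymbol z_2)$.

In both cases, $\boldsymbol z_1$ dominates $\boldsymbol z_2$. ∎

### F. Proof of Theorem IV.2

Put $B(y):=h(y)-\gamma_1y$, so that $m=xB(y)$, and use $y>0$ as the parameter of $\mathbb T(m)$. Then $X=y^2+m^2/B^2$, and
$$\frac{{\rm d}X}{{\rm d}y}=\frac{2B'}{B^3}\big(\Theta(y)-m^2\big),\qquad\Theta:=\frac{yB^3}{B'} .$$
In the notation of Appendix D,
$$B/y=D=\gamma_2-\gamma_1+\delta y^{n-1},\qquad B'=\Delta,\qquad e=(n-1)\delta y^{n-1},\qquad yB''=ne .$$
Therefore
$$\Delta\,\frac{y\Theta'}{\Theta}=(7-n)e+4D+\frac{3e^2}{D}.$$
The ratio $e/D$ runs through $(0,n-1)$, so it equals $2/\sqrt3$ at some $y_0$. There the right-hand side is $(n^\star-n)e<0$. For $m^2=\Theta(y_0)$, the point $y_0$ is thus a non-degenerate local maximum of $X$ on $\mathbb T(m)$. Step 5 of Appendix C, with $\lambda=0$, proves (i).

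For (ii), first omit the current limit and let $r:=\hat u/|\omega|$. A point of maximal torque in $\{X\le r^2\}$ minimizes $X$ on its own branch, since otherwise a larger torque would be feasible. Hence it satisfies $\Theta(y)=m^2$ and $y\ne y_0$.

For $r_1<y_0$, every such point has $y<y_0$. As $r\to\infty$, the maximal torque tends to infinity, while $\Theta$ is bounded on $(0,y_0]$. So for some $r_2$, every such point has $y>y_0$. No continuous choice exists on $[r_1,r_2]$. For sufficiently large $\hat\imath$, the current limit is inactive on this whole range. ∎
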